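# PAC Learning for Realizable-Statistic Models with $1/\epsilon^2$ Examples via Layered Surrogate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Realizable-statistic models (RSMs) allow random labels, but require a vector-valued statistic of the conditional label distribution to lie in a known class. Agarwal (2025) showed that minimizing a strongly proper composite surrogate learns an RSM. Her sample complexity bounds grow as $1/\epsilon^4$ in the target regret $\epsilon$, and polynomially in the scale of the problem (the range of the surrogate and its inverse properness constant).

We improve this in two ways. First, under the hypotheses of her covering number theorem, we replace the factor multiplying the metric entropy by at most its square root. For linear classes this gives the optimal exponent 2 and a logarithmic dependence on scale. Second, we obtain both gains in polynomial time for every fixed *type* of canonical surrogate, meaning a finite set of directions that generates its Hessians. This covers additive random utility models with a fixed number of classes, and conditional random field and projection surrogates on a fixed label space.

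We also show that surrogate risk minimization can need $\Omega(1/\epsilon^4)$ examples. Without a restriction on the type, no polynomial-time learner improves the exponent 4, even for two-dimensional statistics, unless noisy parities are efficiently learnable.

## 1 Introduction

Between realizable and agnostic probably approximately correct (PAC) learning lie models that permit label noise and still admit efficient algorithms. Examples are random classification noise (RCN) [7, 12], Massart noise [10], and generalized linear models (GLMs) [20]. Agarwal [1] placed these in the common framework of *realizable-statistic models* (RSMs), and proved general learning bounds for RSMs that have a strongly proper composite surrogate. In her analysis the surrogate regret decays as $m^{-1/2}$ with the sample size $m$, and the target regret is bounded by its square root. This leads to $1/\epsilon^4$ examples.

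In this paper, we study when the square root can be avoided. Statistically, it can always be removed from the leading factor of the covering number bound (Theorem 1). Our principal result is that it can also be removed in polynomial time for a broad family of vector-valued surrogates (Theorem 2). The resulting learner is proper and distribution-independent. It depends only logarithmically on the norm of the weights and the Lipschitz constant of the link, so it also handles nearly discontinuous links, for which the bounds of [1] are exponential in the bit length of the data. Theorems 3 and 4 show that a new algorithm and a structural restriction are both needed.

Technically, the efficient learner uses the fact that in an RSM the conditional surrogate gradient vanishes at the true parameter *for every instance*. Gradients can therefore be multiplied by instance-dependent matrices. We keep an ellipsoid of candidate parameters, split the score space at each instance into layers according to the remaining uncertainty, and normalize each layer separately. This destroys the monotonicity of the gradient, but the damage in one layer is controlled by the error in the wider layers. The widest layer with a large gradient therefore gives a valid cut. If there is no such layer, the conditional gradient is small in $L^1$, which bounds the target regret linearly.

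Several ingredients have precedents. Cutting planes and scalar reweighting were used for noisy halfspaces in [10, 12]. Our layers are inspired by the layered least squares method of Vavasis and Ye [22], and our types resemble the demand types of Baldwin and Klemperer [5]. Theorem 1 uses the empirical cover method of Buescher and Kumar [9]. Cryptographic gaps between statistical and efficient sample complexity go back to Decatur, Goldreich and Ron [13].

Faster rates were already known under additional curvature, such as a strongly monotone link [3] or a self-concordant loss [21]. For the logistic losses in particular, [2, 15, 16] give better dependence on dimension than Theorem 2. We assume no lower bound on curvature, so the link may have flat and steep regions in any arrangement. Multiclass omniprediction [19] handles unknown links, with an exponent of $1/\epsilon$ that grows with the number of classes; our links are known.

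The two upper bounds have different costs. Theorem 1 is not efficient in general. The polynomial in Theorem 2 has degree proportional to the dimension $d$ of the statistic, so it improves on [1] when $\epsilon$ is small or the scale is large relative to that polynomial.

**Table 1.** Sample complexity for target regret $\epsilon$, for linear classes with $p$ parameters and constant confidence. See Section 2 for notation.

| Surrogate | Learner | Sample complexity | Polynomial time |
|---|---|---|---|
| Scalar GLM | GLM-tron [20] | $\widetilde O(R^2W^2/(\gamma^2\epsilon^4))$ | yes |
| Strongly proper | Risk minimization [1] | $\widetilde O(\kappa^4B^2dp/(\gamma^2\epsilon^4))$ | if convex |
| Strongly proper | **Theorem 1** | $\widetilde O(\bar L^2dp/\epsilon^2)$, where $\bar L^2\le2\kappa^2B/\gamma$ | not in general |
| Canonical, fixed type | **Theorem 2** | $\widetilde O(\kappa^2\rho^2p^{O(d)}/\epsilon^2)$ | yes |
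| Canonical, $d=1$ | Risk minimization (**Theorem 3**) | $\Omega(1/\epsilon^4)$ | yes |
| Canonical, $d=2$ | Any efficient learner (**Theorem 4**, conditional) | exponents in $W^2/\epsilon^4$ cannot be lowered | yes |

**Organization of the paper.** Section 2 gives the model and the main results. Sections 3 and 4 apply them to multiclass classification and structured prediction. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{dist}$ for Euclidean distance. $\mathcal N_1(\alpha,\mathcal G,m)$ is the worst-case covering number of $\mathcal G$ on $m$ points in average absolute distance, and $\mathcal F^j$ is the class of $j$-th coordinates of $\mathcal F$. The letter $c$ denotes universal constants. We make the usual measurability assumptions.

## 2 Realizable-Statistic Models (RSMs) and Main Results

### 2.1 Realizable-Statistic Models (RSMs)

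**Problem setup.** Let $\mathcal Y,\widehat{\mathcal Y}$ be finite label and prediction spaces, with a nonnegative loss matrix $\mathbf L$. Examples are drawn i.i.d. from a distribution $D$ on $\mathcal X\times\mathcal Y$ whose conditional label distribution is $\mathbf p(x)$. The *regret* of $h:\mathcal X\to\widehat{\mathcal Y}$ is $\mathbf E[L_{Y,h(X)}]$ minus the Bayes risk.

**RSMs.** Given a statistic $\tau:\Delta_{\mathcal Y}\to\mathcal C\subseteq\mathbb R^d$ and a class $\mathcal Q$, an RSM assumes $\tau\circ\mathbf p\in\mathcal Q$. Consider a surrogate $\psi:\mathcal Y\times\mathbb R^d\to\mathbb R_+$, an inverse link $\sigma:\mathbb R^d\to\mathcal C$ (written $\lambda^{-1}$ in [1]), a map $\mathrm{pred}:\mathcal C\to\widehat{\mathcal Y}$, and a class $\mathcal F$ with $\mathcal Q=\sigma\circ\mathcal F$. The hypotheses of [1, Theorem 1] imply the following, for all $\mathbf p,q,u$.

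- **(A1)** $\mathbf E_{\mathbf p}L_{Y,\mathrm{pred}(q)}-\min_{\widehat y}\mathbf E_{\mathbf p}L_{Y,\widehat y}\le\kappa\|q-\tau(\mathbf p)\|$.
- **(A2)** $\mathbf E_{\mathbf p}\psi(Y,u)-\inf_{u'}\mathbf E_{\mathbf p}\psi(Y,u')\ge\frac\gamma2\|\sigma(u)-\tau(\mathbf p)\|^2$.
- **(A3)** There is $f^*\in\mathcal F$ such that $f^*(x)$ minimizes $\mathbf E_{\mathbf p(x)}\psi(Y,\cdot)$ for every $x$.

A learner is *proper* if its output lies in $\mathcal H=\mathrm{pred}\circ\sigma\circ\mathcal F$. For the computational results we use
$$\mathcal F_{\rm lin}=\{x\mapsto A(x)w:\ w\in\mathbb R^p,\ \|w\|\le W\},$$
where $p\ge2$ and $A(x)\in\mathbb R^{d\times p}$ is a known feature matrix with $\|A(x)\|\le R$.

### 2.2 Main Results

We begin with the statistical improvement. Let
$$\bar L=\sup_{x,y,\,h\in\mathcal H}\Big(L_{y,h(x)}-\min_{\widehat y}L_{y,\widehat y}\Big).$$
This is at most the largest entry of $\mathbf L$. If $\psi(y,f(x))\le B$ throughout $\mathcal F$, as assumed in [1], then (A1) and (A2) applied to point masses also give $\bar L^2\le2\kappa^2B/\gamma$.

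**Theorem 1 (RSM learning bounds via covering numbers).** *Assume (A1)–(A3), and let $\psi(y,\cdot)$ be $\rho_1$-Lipschitz in the $L^1$ metric. There is a proper learner which, given $2m$ examples, has regret at most $\epsilon$ with probability at least $1-\delta$ whenever*
$$m\ge\frac{512\bar L^2}{\epsilon^2}\bigg(\sum_{j=1}^d\ln\mathcal N_1\Big(\frac{\gamma\epsilon^2}{2048\kappa^2\rho_1d},\mathcal F^j,2m\Big)+\ln\frac6\delta\bigg).$$

Theorem 2 of [1] has the same covering scale up to a constant, with leading factor $1152\,(\kappa^2B/(\gamma\epsilon^2))^2$.

The exponent 2 is optimal. The standard $\Omega(p/\epsilon^2)$ lower bound [4, Chapter 5] uses class probabilities $\frac12\pm O(\epsilon)$ on $p$ points. Placed on the standard basis, these form a sigmoid-of-linear RSM with $W=O(\epsilon\sqrt p)$. Taking $p$ of order $\epsilon^{-2}$ shows that any bound with exponent below 4 must depend on $p$.

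For efficient learning we need three definitions.

**Definition 1 (Canonical surrogates).** Let $\tau(\mathbf p)=\mathbf E_{\mathbf p}\phi(Y)$ for some $\phi:\mathcal Y\to\mathbb R^d$, and let $\mathcal C=\mathrm{conv}\,\phi(\mathcal Y)$. A surrogate is *canonical* if $\psi(y,u)=\Phi(u)-\langle\phi(y),u\rangle+c_y$, where $\Phi$ is convex and $\sigma=\nabla\Phi$ takes values in $\mathcal C$.

These are the matching, or Fenchel–Young, losses [6]. They satisfy
$$\mathbf E_{\mathbf p}\nabla\psi(Y,u)=\sigma(u)-\tau(\mathbf p),\tag{1}$$
so (A3) follows from the RSM assumption.

**Definition 2 (Type).** Let $\mathcal B\subset\mathbb R^d$ be a finite set of unit vectors. A surrogate with $\beta$-Lipschitz gradients has *type $\mathcal B$* if, for every $y$ and almost every $u$, the Hessian $\nabla^2\psi(y,u)$ is a nonnegative combination of the matrices $bb^\top$, $b\in\mathcal B$.

Smooth convex separable surrogates have type $\{e_j\}$, and the multiclass logistic loss has type $\{(e_i-e_j)/\sqrt2\}$. Thus all four surrogates studied in [1] are canonical and have a type. The coefficients in Definition 2 may vanish, and they may vary arbitrarily with $u$.

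**Definition 3 (Condition number of a type).** Let $\chi\ge1$ be a number with the following properties.

- **(C1)** $\sum_i|s_i|\le\chi\|\sum_is_ib_i\|$ for all linearly independent $b_i\in\mathcal B$ and all real $s_i$.
- **(C2)** $\mathrm{dist}(r,\mathcal K\cap V)\le\chi\,\mathrm{dist}(r,V)$ whenever $\mathcal K$ is a cone generated by a subset of $\mathcal B\cup-\mathcal B$, $V$ is spanned by a subset of $\mathcal B$, and $r\in\mathcal K$.

Hoffman's bound [18] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Since there are finitely many pairs $(\mathcal K,V)$, a finite $\chi$ exists and depends only on $\mathcal B$.

**Theorem 2 (Efficient RSM learning via layered surrogate gradients).** *Let $\mathcal F=\mathcal F_{\rm lin}$ and assume (A3). Let $\psi$ have type $\mathcal B$, with gradients that are $\beta$-Lipschitz and have norm at most $\rho$.*

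*(i) Let $0<\epsilon\le\rho$ and $\Lambda=2+\ln(1+\beta\rho RW/\epsilon^2)$. There is an algorithm which, from*
$$m=(\chi|\mathcal B|p)^{O(d)}\,\frac{\rho^2}{\epsilon^2}\,\Lambda\ln\frac\Lambda\delta$$
*examples, finds with probability at least $1-\delta$ a vector $\widehat w$ with $\|\widehat w\|\le W$ and*
$$\mathbf E_X\big\|\mathbf E[\nabla\psi(Y,A(X)\widehat w)\mid X]\big\|\le\epsilon.$$
*It uses $m\cdot\mathrm{poly}(p,d,|\mathcal B|,\ln(2/\delta))$ real arithmetic operations and gradient evaluations.*

*(ii) If $\psi$ is also canonical, then $\mathbf E\|\sigma(A(X)\widehat w)-\tau(\mathbf p(X))\|\le\epsilon$. Under (A1), running the algorithm at accuracy $\epsilon/\kappa$ therefore gives a proper learner with regret at most $\epsilon$. Under (A2), one can take $\beta=1/\gamma$.*

For a fixed type, the sample complexity is $\widetilde O(\kappa^2\rho^2p^{5d+2}/\epsilon^2)$. The parameters $R$, $W$ and $1/\gamma$ appear only inside logarithms, and $B$ does not appear.

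The next result shows that a better analysis of the algorithm in [1] could not give these bounds.

**Theorem 3 (Surrogate risk minimization needs $1/\epsilon^4$ examples).** *There is a fixed binary classification RSM with the 0-1 loss, $d=1$, $p=R=W=2$, $\kappa=\gamma=1$, and a canonical surrogate of type $\{1\}$, with the following property. For every large $m$ there is a distribution in the model under which, with probability at least $1/4$, every empirical surrogate risk minimizer has regret at least $m^{-1/4}/9$.*

Our last general result uses the assumption that learning parities with noise (LPN) is hard [8]. An LPN example is a uniform $z\in\{0,1\}^n$ with the label $(-1)^{\langle s,z\rangle}$, flipped with probability $1/4$. The assumption is that no polynomial-time algorithm recovers $s$ with probability at least $1/2$ for every $s$ and all large $n$.

**Theorem 4 (The type cannot be left unrestricted).** *Assume LPN is hard. There is an explicit family of canonical RSMs over $\mathcal F_{\rm lin}$, with $d=2$, $\kappa=R=1$, $\gamma=1/2$, $\rho\le3$ and $B=O(W)$, with the following property. No learner with running time and hypothesis evaluation time $\mathrm{poly}(p,W,1/\epsilon)$ has sample complexity $O(p^{c_0}W^{c_1}\epsilon^{-c_2})$ at $\delta=1/4$, for any constants with $c_1<2$ or $c_2<4$.*

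Each member of this family has a type with three directions, two of which are nearly parallel. Hence the dependence on $\chi$ in Theorem 2 cannot be removed, and Theorem 1 cannot be made efficient in general.

## 3 Multiclass Classification

Let $\mathcal Y=\widehat{\mathcal Y}=[n]$ with the 0-1 loss. Let $\tau$ be the identity and $\mathrm{pred}=\mathrm{argmax}$, so that $\kappa=\sqrt2$. In an *additive random utility model*,
$$Y=\mathrm{argmax}_j\big(\langle w_j,X\rangle+\xi_j\big),$$
where the noise $\xi\in\mathbb R^n$ is integrable, is independent of $X$, and has a known density. Its inverse link is $\sigma_y(u)=\mathbf P(y=\mathrm{argmax}_j(u_j+\xi_j))$. Independent Gumbel noise gives the softmax model of [1]. We allow correlated and multimodal noise, for which the log-likelihood need not be concave.

**Theorem 5 (PAC learning algorithm for random utility models).** *Let $X\in\mathbb R^p$ with $\|X\|\le R$, let $\sum_j\|w_j\|^2\le W^2$, and let $\sigma$ be $\beta$-Lipschitz. The model is properly PAC learnable from*
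$$(np)^{O(n)}\,\epsilon^{-2}\,\Lambda\ln(\Lambda/\delta)\quad\text{examples},\qquad\Lambda=2+\ln(1+\beta RW/\epsilon^2),$$
*with polynomially many operations and evaluations of $\sigma$ per example.*

*The same holds, with $\beta=2\sqrt n/\Delta$, if $Y$ is the highest-scoring class within an unobserved nonempty random set $S\subseteq[n]$. Here $S$ is independent of $X$ and has a known law, and the scores of distinct classes differ by at least $\Delta$ almost surely.*

The dependence on the gap $\Delta$ is logarithmic, so it may be exponentially small. Uniform RCN is the case where $S$ is either $[n]$ or a uniformly random singleton. In contrast, multiclass RCN with a general noise matrix has superpolynomial statistical query lower bounds already for three classes [14].

## 4 Multi-Label Learning, Subset Ranking and Structured Prediction

Consider losses of the form $L_{y,\widehat y}=\langle\phi(y),\phi'(\widehat y)\rangle+c_{\widehat y}$, as in [11]. The Hamming and discounted cumulative gain losses have this form, with $\phi(y)$ the vector of tags or ratings. Let $\tau(\mathbf p)=\mathbf E_{\mathbf p}\phi(Y)$, and let $\mathrm{pred}(q)$ minimize $\langle q,\phi'(\widehat y)\rangle+c_{\widehat y}$. The links used for these two problems in [1] act on each coordinate separately. The following links couple the coordinates.

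**Theorem 6 (PAC learning algorithm for structured prediction).** *Fix $\phi:\mathcal Y\to\mathbb R^d$ and a loss as above. Let $\sigma$ be either the gradient of $\ln\sum_ye^{\langle u,\phi(y)\rangle}$ or the Euclidean projection onto $\mathrm{conv}\,\phi(\mathcal Y)$. The RSM with $\mathcal Q=\sigma\circ\mathcal F_{\rm lin}$ is properly PAC learnable in polynomial time from $\widetilde O(p^{5d+2}/\epsilon^2)$ examples. The notation hides constants depending on $\phi$ and the loss, and logarithms of $p,R,W,1/\epsilon,1/\delta$.*

For the first link, only the conditional mean of $\phi(Y)$ must agree with the conditional random field. The rest of the label distribution is arbitrary.

## 5 Conclusion

For linear classes, RSMs with a strongly proper Lipschitz surrogate can be learned from order $1/\epsilon^2$ examples, with logarithmic dependence on scale. For canonical surrogates of a fixed type, this is possible in polynomial time. For unrestricted types, the exponent 4 of [1] is optimal among efficient learners if LPN is hard. We have not optimized the power of $p$ in Theorem 2, and we do not know whether it must grow with $d$.

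## References

[1] S. Agarwal. Efficient PAC learning for realizable-statistic models via convex surrogates. *NeurIPS*, 2025.

[2] F. Abramovich, V. Grinshtein, and T. Levy. Multiclass classification by sparse multinomial logistic regression. arXiv:2003.01951, 2020.

[3] A. Agarwal, S. Kakade, N. Karampatziakis, L. Song, and G. Valiant. Least squares revisited: Scalable approaches for multi-class prediction. *ICML*, 2014.

[4] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[5] E. Baldwin and P. Klemperer. Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 2019.

[6] M. Blondel, A. Martins, and V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.

[7] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

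[8] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

[9] K. Buescher and P. R. Kumar. Learning by canonical smooth estimation, I and II. *IEEE Transactions on Automatic Control*, 1996.

[10] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.

[11] C. Ciliberto, L. Rosasco, and A. Rudi. A general framework for consistent structured prediction with implicit loss embeddings. *JMLR*, 2020.

[12] E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. *FOCS*, 1997.

[13] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *COLT*, 1997.

[14] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

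[15] F. Di Gennaro, S. Chakraborty, and N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.

[16] D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. *COLT*, 2018.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] A. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

[19] L. Hu, K. Tian, and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

[20] S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.

[21] U. Marteau-Ferey, D. Ostrovskii, F. Bach, and A. Rudi. Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.

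[22] S. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 1996.

# Appendix

## A Supplement to Section 2 (RSMs and Main Results)

### A.1 Proof of Theorem 1

We use the standard uniform convergence bound ([4, Chapter 17]; see also [1, Theorem 9]). For a class $\mathcal G$ of $[0,\bar L]$-valued functions, some empirical mean on $m$ points deviates from its expectation by at least $t$ with probability at most $4\mathcal N_1(t/8,\mathcal G,2m)e^{-mt^2/(32\bar L^2)}$.

Put $C=2\kappa^2\rho_1/\gamma$, and define the metric
$$\omega(u,u')=\min\big\{\bar L,\sqrt{C\|u-u'\|_1}\big\}.$$
By (A1)–(A3) and the Lipschitz condition, the conditional regret of $\mathrm{pred}\circ\sigma\circ f$ at $x$ is at most $\omega(f(x),f^*(x))$ for every $f\in\mathcal F$.

Let $\alpha=\epsilon/32$ and $N=\prod_j\mathcal N_1(\alpha^2/(Cd),\mathcal F^j,2m)$. On any $2m$ points, the product of the coordinate covers approximates every $f$ within $\alpha^2/C$ in average $L^1$ distance. By Jensen's inequality, it approximates $f$ within $\alpha$ in average $\omega$-distance. The same bound holds on $m$ points, by duplicating them.

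On the first $m$ examples, the learner picks at most $N$ members of $\mathcal F$ forming a $2\alpha$-cover in average $\omega$-distance. It returns the prediction model of the member with least empirical $\mathbf L$-loss on the other $m$ examples.

By the triangle inequality, the class $\{\omega(f(\cdot),f^*(\cdot)):f\in\mathcal F\}$ has covering number at most $N$ at scale $\alpha$. Apply uniform convergence with $t=8\alpha$. Except with probability $4Ne^{-m\epsilon^2/(512\bar L^2)}$, the member that covers $f^*$ has regret at most $10\alpha\le\epsilon/2$.

Now apply Hoeffding's inequality to the variables $L_{Y,h(X)}-\min_{\widehat y}L_{Y,\widehat y}\in[0,\bar L]$. The selection step adds at most $\epsilon/2$, except with probability $2Ne^{-m\epsilon^2/(8\bar L^2)}$. The two failure probabilities sum to at most $\delta$. ∎

### A.2 Proof of Theorem 2

We first put Definition 2 in integrated form.

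**Lemma 1.** *For all $y,u,u'$ there are $h_b\in[0,\beta]$ with*
$$\nabla\psi(y,u)-\nabla\psi(y,u')=\sum_{b\in\mathcal B}h_b\langle b,u-u'\rangle b.$$

*Proof.* The matrices $H=\sum_bh_bbb^\top$ with $h_b\ge0$ and $H\preceq\beta I$ form a compact convex set, and they satisfy $h_b\le b^\top Hb\le\beta$. All Hessians of a mollification of $\psi(y,\cdot)$ lie in this set. Integrate along the segment from $u'$ to $u$, and let the mollification radius tend to zero. ∎

We use the shallow-cut lemma [17, Section 3.3]. For $p\ge2$ and $g\ne0$, the set
$$\{v\in\mathbb R^p:\ \|v\|\le1,\ \langle g,v\rangle\le\|g\|/(2p)\}$$
lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(20p)}$ times that of the unit ball. For an ellipsoid $\{\bar w+Mv:\|v\|\le1\}$, *cutting with $g$* means making this replacement in the coordinates $v$.

**Parameters.** Let $k=|\mathcal B|$, and set
$$\theta=\frac1{128kp^{3/2}},\qquad K=\frac{200p\chi^2}\theta,\qquad\alpha_l=\epsilon K^{-l}\quad(0\le l\le d),\qquad\zeta=\frac{\alpha_d}2,$$
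$$t_0=\frac\zeta{2k\beta},\qquad\varrho=\min\Big\{W,\frac{\alpha_dt_0}{\rho R}\Big\},\qquad T=\Big\lceil20p^2\ln\frac{2W}\varrho\Big\rceil+1.$$

**Test points.** Draw a set $\mathcal T$ of $\lceil ck^2(p+\ln(2/\delta))\rceil$ independent uniform points from the ball of radius $1/(8p)$ in $\mathbb R^p$. Put $\mathcal T_0=\mathcal T\cup\{0\}$.

Every one-dimensional marginal of this uniform distribution has density at most $8p^{3/2}$. A slab of half-width $\theta$ therefore has probability at most $1/(8k)$. Slabs have VC dimension $O(p)$, so with probability at least $1-\delta/2$,
$$\text{every slab of half-width }\theta\text{ contains at most a fraction }1/(4k)\text{ of }\mathcal T.\tag{2}$$

**Layers.** Fix an ellipsoid $(\bar w,M)$ and an instance $x$. The *width* of $b\in\mathcal B$ is $s_b=\|M^\top A(x)^\top b\|$. Let $\mathcal B_x=\{b:s_b\ge t_0\}$, and let $d_x$ be its rank.

Start from $V_0=\{0\}$. For $l=1,\dots,d_x$, choose $b_l\in\mathcal B_x\setminus V_{l-1}$ of least width, breaking ties by a fixed order. Set
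$$t_l=s_{b_l},\qquad V_l=V_{l-1}+\mathbb Rb_l,\qquad J_l(x)=M^\top A(x)^\top P_l/t_l,$$
where $P_l$ is the orthogonal projection onto $V_l$. For $l>d_x$, set $V_l=V_{d_x}$ and $J_l(x)=0$. We write $V_l(x)$ when the instance matters. The widths $t_l$ are nondecreasing, so (C1) gives $\|J_l(x)\|\le\chi$.

**Algorithm.** Start with $\bar w=0$ and $M=WI$. Run at most $T$ rounds of the following.

1. If $\|\bar w\|>W$, cut with $M^\top\bar w$ and begin the next round.
2. Draw $m_0=\lceil c\chi^2\rho^2\alpha_d^{-2}\ln(2Td|\mathcal T_0|/\delta)\rceil$ fresh examples. For all $l\in[d]$ and $v\in\mathcal T_0$, compute
$$\widehat g_l(v)=\frac1{m_0}\sum_iJ_l(X_i)\,\nabla\psi\big(Y_i,A(X_i)(\bar w+Mv)\big).$$
3. Call $(l,v)$ *large* if $\|\widehat g_l(v)\|>24p\chi^2\alpha_l$. If no pair is large, return $\bar w$. Otherwise choose a large pair with the greatest $l$, and cut with $\widehat g_l(v)$.

The sample size $Tm_0$ and the operation count satisfy the bounds in the theorem.

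**Analysis of one round.** Write $f^*(x)=A(x)w^*$. Suppose the current ellipsoid contains $w^*$, so that $w^*=\bar w+Mv^*$ with $\|v^*\|\le1$. Define
$$r_x(v)=\mathbf E\big[\nabla\psi(Y,A(x)(\bar w+Mv))\mid X=x\big],\qquad g_l(v)=\mathbf E[J_l(X)r_X(v)].$$
By (A3), $r_x(v^*)=0$ for every $x$.

Call $v,v'$ *separated at $x$* if $|\langle b,A(x)M(v-v')\rangle|\ge\theta s_b$ for all $b\in\mathcal B_x$.

**Lemma 2 (Approximate monotonicity of a layer).** *Let $\|v\|,\|v'\|\le1$ and $r=r_x(v)-r_x(v')$. For $l\in[d]$, define*
$$\Xi_{l,x}(v,v')=\langle J_l(x)r,v-v'\rangle+6\chi^2\big(\mathrm{dist}(r,V_l)+\zeta\big).$$
*Then $\mathrm{dist}(r,V_d)\le\zeta$ and $\Xi_{l,x}(v,v')\ge0$. If $v,v'$ are separated at $x$, then $\Xi_{l,x}(v,v')\ge\theta\,\mathrm{dist}(r,V_{l-1})$.*

*Proof.* Put $z=A(x)M(v-v')$. Averaging Lemma 1 over $y$ gives $r=\sum_bh_b\langle b,z\rangle b$ with $h_b\in[0,\beta]$. The terms with $b\notin\mathcal B_x$ have total norm at most $2k\beta t_0=\zeta$. Let $\widetilde r$ be the sum of the other terms. Since $\widetilde r\in V_{d_x}$, this proves the first claim, and also the other claims for $l>d_x$.

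Now let $l\le d_x$. Orient each $b\in\mathcal B_x$ so that $\langle b,z\rangle\ge0$, and let $\mathcal K$ be the cone these vectors generate. Then $\widetilde r\in\mathcal K$. Put $e=\mathrm{dist}(r,V_l)+\zeta$, so that $\mathrm{dist}(\widetilde r,V_l)\le e$. By (C2), there is
$$r'=\sum_{b\in\mathcal B_x}\nu_bb\in V_l,\qquad\nu_b\ge0,\qquad\|r-r'\|\le\zeta+\chi e\le2\chi e.$$
Using $P_lr'=r'$, $\|J_l(x)\|\le\chi$ and $\|v-v'\|\le2$, we get
$$\langle J_l(x)r,v-v'\rangle\ge\langle r',z\rangle/t_l-4\chi^2e.$$
Since $\langle r',z\rangle\ge0$, it follows that $\Xi_{l,x}\ge0$.

Every $b\in\mathcal B_x\setminus V_{l-1}$ has $s_b\ge t_l$, by the choice of $b_l$. So if $v,v'$ are separated,
$$\frac{\langle r',z\rangle}{t_l}\ge\theta\sum_{b\in\mathcal B_x\setminus V_{l-1}}\nu_b\ge\theta\,\mathrm{dist}(r',V_{l-1})\ge\theta\,\mathrm{dist}(r,V_{l-1})-2\chi e.$$
The last two displays give the final claim. ∎

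Define
$$a_l=\zeta+\max_{v\in\mathcal T_0}\mathbf E\,\mathrm{dist}\big(r_X(v),V_l(X)\big),\qquad G_l=\max_{v\in\mathcal T_0}\|g_l(v)\|.$$

**Lemma 3 (Passing from one layer to the next).** *We have $a_d\le\alpha_d$. If (2) holds, then for all $l\in[d]$ and $v\in\mathcal T_0$,*
$$\langle g_l(v),v^*-v\rangle\le6\chi^2a_l,\tag{3}$$
$$a_{l-1}\le(6G_l+37\chi^2a_l)/\theta.\tag{4}$$

*Proof.* Lemma 2 with $v'=v^*$ gives $a_d\le2\zeta=\alpha_d$. Taking expectations in $\Xi_{l,X}(v,v^*)\ge0$ gives (3).

For (4), fix $x$ and $v\in\mathcal T_0$. The points that fail to be separated from $v$ or from $v^*$ lie in at most $2k$ slabs of half-width $\theta$. By (2), at least half of the points $v'\in\mathcal T$ are separated from both. For each such point, write
$$r_x(v)=\big(r_x(v)-r_x(v')\big)+\big(r_x(v')-r_x(v^*)\big).$$
Lemma 2 then gives
$$\theta\,\mathrm{dist}(r_x(v),V_{l-1})\le\Xi_{l,x}(v,v')+\Xi_{l,x}(v',v^*).$$
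The right side is nonnegative for every $v'\in\mathcal T$. Hence the left side is at most twice the average of the right side over $\mathcal T$.

For each fixed $v'\in\mathcal T$, the bounds $\|v-v'\|\le1/2$ and $\|v'-v^*\|\le2$ give
$$\mathbf E\,\Xi_{l,X}(v,v')\le G_l+12\chi^2a_l,\qquad\mathbf E\,\Xi_{l,X}(v',v^*)\le2G_l+6\chi^2a_l.$$
Thus $a_{l-1}\le\zeta+(6G_l+36\chi^2a_l)/\theta$. Since $\zeta\le a_l$, (4) follows. ∎

*Proof of Theorem 2(i).* Conditionally on the test points and the earlier rounds, $\widehat g_l(v)$ is an average of i.i.d. vectors with mean $g_l(v)$ and norm at most $\chi\rho$. Its expected error is at most $\chi\rho/\sqrt{m_0}$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta/2$ all estimates in all rounds satisfy
$$\|\widehat g_l(v)-g_l(v)\|\le\alpha_d.$$
Assume this event and (2).

Let $U=\{w:\|w\|\le W,\ \|w-w^*\|\le\varrho\}$. We show by induction that every ellipsoid contains $U$. This holds initially. Step 1 preserves it, because $\langle\bar w,w-\bar w\rangle\le0$ whenever $\|w\|\le W<\|\bar w\|$.

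Consider Step 3. If $a_l\le\alpha_l$ and layer $l$ has no large pair, then $G_l\le25p\chi^2\alpha_l$. By (4),
$$a_{l-1}\le(150p+37)\chi^2\alpha_l/\theta\le K\alpha_l=\alpha_{l-1}.\tag{5}$$
Starting from $a_d\le\alpha_d$, we conclude that $a_l\le\alpha_l$ at the layer $l$ chosen for the cut.

Let $\widehat g=\widehat g_l(v)$ be the cutting vector, and let $w=\bar w+Mv_w\in U$. Then
$$\langle\widehat g,v\rangle\le\frac{\|\widehat g\|}{8p},\qquad\langle\widehat g,v^*-v\rangle\le6\chi^2\alpha_l+2\alpha_d,\qquad\langle\widehat g,v_w-v^*\rangle\le\frac{\rho R\varrho}{t_0}\le\alpha_d.$$
The second inequality follows from (3). For the third, each nonzero $J_l(x)$ satisfies $J_l(x)^\top(v_w-v^*)=P_lA(x)(w-w^*)/t_l$ with $t_l\ge t_0$. Adding the three inequalities and using that the pair is large,
$$\langle\widehat g,v_w\rangle\le\frac{\|\widehat g\|}{8p}+9\chi^2\alpha_l\le\frac{\|\widehat g\|}{2p}.$$
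So the cut retains $w$, which completes the induction.

The set $U$ contains a ball of radius $\varrho/2$. Comparing volumes, there are at most $20p^2\ln(2W/\varrho)$ cuts, so the algorithm returns within $T$ rounds. In the last round no pair is large, and (5) gives $a_0\le\alpha_0=\epsilon$. Since $V_0=\{0\}$ and $0\in\mathcal T_0$, this says $\mathbf E\|r_X(0)\|\le\epsilon$, as required. ∎

*Proof of Theorem 2(ii).* The estimation bound follows from (1), and the regret bound follows by averaging (A1).

For the value of $\beta$, choose $\mathbf p$ with $\tau(\mathbf p)=\sigma(u')$. By (1), $u'$ minimizes the conditional surrogate risk. So (A2) reads
$$\Phi(u)-\Phi(u')-\langle\sigma(u'),u-u'\rangle\ge\tfrac\gamma2\|\sigma(u)-\sigma(u')\|^2.$$
Adding the same inequality with $u$ and $u'$ exchanged gives $\langle\sigma(u)-\sigma(u'),u-u'\rangle\ge\gamma\|\sigma(u)-\sigma(u')\|^2$. Hence $\sigma$ is $(1/\gamma)$-Lipschitz. ∎

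### A.3 Proof of Theorem 3

Let $\phi(y)=y\in\{\pm1\}$ and $\mathrm{pred}=\mathrm{sign}$, so that $\kappa=1$. Write $\mathrm{cl}$ for clipping to $[-1,1]$, and take the canonical surrogate with
$$\sigma(u)=\mathrm{cl}\big(u-\mathrm{cl}(u)-\tfrac12\big).$$
This map is nondecreasing, 1-Lipschitz and onto $[-1,1]$, so (A2) holds with $\gamma=1$. It equals $-1/2$ on $[-1,1]$, and $u-3/2$ on $[1,5/2]$.

Let $A(x)=x^\top$, $a=m^{-1/4}/3$ and $w^*=(1,3/2)$. Let $X$ be uniform on the three points $x_0=(1/2,0)$ and $x_{\pm1}=(\pm a,1)$. The conditional label means are $-1/2$ at $x_0$ and $\pm a$ at $x_{\pm1}$.

Write $X_i=x_{s_i}$ and $Z=-\frac12\sum_{i:s_i=0}(Y_i+\frac12)$. For $\|w\|\le2$ and $w_1\ge0$, the derivative of the total empirical surrogate loss in $w_1$ is
$$Z+a\sum_is_i\sigma(w_2+as_iw_1)-a\sum_is_iY_i\ \ge\ Z-a\Big|\sum_is_i\Big|-a\sum_is_iY_i.$$
The inequality uses $s_i\sigma(w_2+as_iw_1)\ge s_i\sigma(w_2)$.

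The variable $Z$ is a sum of $m$ centered i.i.d. terms of variance $1/16$. By the central limit theorem, $\mathbf P(Z\ge\sqrt m/8)$ tends to a limit above $0.3$. The two subtracted terms add up to $\frac2{27}\sqrt m+o(\sqrt m)$ in probability, and $\frac2{27}<\frac18$.

So for large $m$, with probability at least $1/4$, the derivative is positive on the whole half-disc $w_1\ge0$. Every minimizer then has $w_1\le0$, and scores $x_{+1}$ no higher than $x_{-1}$. It misclassifies at least one of these two points, so its regret is at least $a/3$. ∎

### A.4 Proof of Theorem 4

**The family.** Given $n$, $W\ge1$ and $\epsilon\le1/16$, put $a=16\epsilon$ and $\eta=\pi an/W$. We use only parameters with $\eta^2W\le1$, so that also $\eta\le1$.

Let $\mathcal Y=\{\pm1\}^2$ and $\phi(y)=y$. The task is to predict $y_2$ under the 0-1 loss, so (A1) holds with $\mathrm{pred}(q)=\mathrm{sign}(q_2)$ and $\kappa=1$. Instances lie in the unit ball of $\mathbb R^n$, and each of the two scores has its own weight vector. Thus $p=2n$ and $R=1$. Define
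$$h_\pm(t)=\frac{t^2}8\pm\frac{a^2}4\sin\frac ta,\qquad\Phi_0(u)=h_+(\eta u_1+u_2)+h_-(\eta u_1-u_2)+\tfrac12(|u_1|-W)_+^2.$$
Since $0\le h_\pm''\le1/2$, the function $\Phi_0$ is convex with 2-Lipschitz gradient. It grows quadratically, so its conjugate $\Phi_0^*$ is finite and $\frac12$-strongly convex. Set
$$\Phi(u)=\max_{q\in[-1,1]^2}\big(\langle u,q\rangle-\Phi_0^*(q)\big),\qquad\psi(y,u)=\Phi(u)+\Phi_0^*(y)-\langle u,y\rangle\ge0.$$
The maximizer is $\sigma(u)=\nabla\Phi(u)$. It equals $\nabla\Phi_0(u)$ whenever that vector lies in the square.

The conditional surrogate regret is $\Phi(u)+\Phi_0^*(\tau)-\langle u,\tau\rangle$. By strong convexity it is at least $\frac14\|\sigma(u)-\tau\|^2$, which gives $\gamma=1/2$. Also $\rho\le2\sqrt2$.

The bound $\Phi_0(u)\ge u_2^2/4-1/2+\frac12(|u_1|-W)_+^2$ gives $\Phi_0^*(y)\le W+2$. Together with $\Phi(0)\le\Phi_0(0)=0$, this yields $B\le4W+2$.

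**The three-direction type.** The remark after Theorem 4 refers to the unconstrained form of this surrogate, $\Phi_0(u)-\langle u,y\rangle+\Phi_0^*(y)$. Its type consists of the normalizations of $(\eta,1)$, $(\eta,-1)$ and $(1,0)$. It satisfies (A3) for the distributions below, and it satisfies (1) with $\nabla\Phi_0$ in place of $\sigma$. Theorem 2(i) therefore applies to it and learns these distributions, so the reduction below rules out a version of that theorem free of $\chi$.

**The distributions.** For $s\in\{0,1\}^n$, take the weight vectors $Ws/\sqrt n$ and $0$. Let $X=z/\sqrt n$, with $z$ uniform on $\{0,1\}^n$. The true score is $u=(W\langle s,z\rangle/n,\,0)$, and
$$\sigma(u)=\nabla\Phi_0(u)=\Big(\frac{\eta^2u_1}2,\ \frac a2(-1)^{\langle s,z\rangle}\Big).$$
Let $Y_1,Y_2$ be conditionally independent with these means. This distribution belongs to the RSM.

**The reduction.** Given an LPN example, keep its label with probability $a$, and otherwise replace it by a fair sign. The result has exactly the conditional law of $Y_2$. In place of $Y_1$, use an independent fair sign.

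The Kullback–Leibler divergence from a true example to a simulated one is at most $(\eta^2W/2)^2=O(n^4\epsilon^4/W^2)$. By Pinsker's inequality, true and simulated samples of size $m$ are within total variation distance $O(\sqrt m\,n^2\epsilon^2/W)$.

Suppose a learner as in the theorem exists.

- If $c_2<4$, take $W=1$ and $\epsilon=n^{-j}$.
- If $c_1<2$, take $\epsilon=1/16$ and $W=n^j$.

For a large enough constant $j$, both $\eta^2W$ and the total variation distance tend to zero, and the learner runs in time $\mathrm{poly}(n)$.

On the simulated sample, it returns with probability at least $3/4-o(1)$ a hypothesis $h$ of regret at most $\epsilon$. Viewing $h$ as a function of $z$, its regret is $\frac a2\mathbf P\big(h(z)\ne(-1)^{\langle s,z\rangle}\big)$. So $h$ disagrees with the parity with probability at most $1/8$.

For each $i$ and uniform $z$, we then have $h(z)h(z\oplus e_i)=(-1)^{s_i}$ with probability at least $3/4$. Majority votes over independent choices of $z$ recover $s$ with probability $1-o(1)$. This contradicts the hardness of LPN. ∎

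## B Supplement to Section 3 (Multiclass Classification)

**Lemma 4.** *For $\mathcal B=\{(e_i-e_j)/\sqrt2:i<j\}\subset\mathbb R^n$, one can take $\chi=2n^{3/2}$.*

*Proof.* A linearly independent subset of $\mathcal B$ is the edge set of a forest. In a combination $r$ of these vectors, the coefficient of an edge is, up to sign, $\sqrt2$ times the sum of the coordinates of $r$ on one side of that edge. It is thus at most $\sqrt{2n}\|r\|$ in absolute value. There are fewer than $n$ edges, which proves (C1).

For (C2), the subspace $V$ consists of the vectors that sum to zero on each block of some partition of $[n]$. Write $r(I)=\sum_{i\in I}r_i$ for a block $I$. Then $\mathrm{dist}(r,V)^2=\sum_Ir(I)^2/|I|$, so $\sum_I|r(I)|\le\sqrt n\,\mathrm{dist}(r,V)$.

A vector $r\in\mathcal K$ has the form $\sum\nu_{ij}(e_i-e_j)$ for a nonnegative flow $\nu$ on the arcs generating $\mathcal K$. Contract the blocks. Decompose the resulting flow into cycles and simple paths, where the paths have total value $\frac12\sum_I|r(I)|$. Deleting the path flows leaves a vector in $\mathcal K\cap V$. Each path has fewer than $n$ arcs, so this changes $r$ by at most $n^{3/2}\mathrm{dist}(r,V)$. ∎

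*Proof of Theorem 5.* Take $\phi(y)=e_y$ and $\Phi(u)=\mathbf E\max_j(u_j+\xi_j)$. Then $\nabla\Phi=\sigma$ and $\rho\le\sqrt2$.

The coordinates of $\sigma$ sum to one, and $\sigma_i$ is nonincreasing in $u_j$ for $j\ne i$. So, almost everywhere, the Hessian $H$ is symmetric with zero row sums and nonpositive off-diagonal entries. Hence
$$H=\sum_{i<j}(-H_{ij})(e_i-e_j)(e_i-e_j)^\top.$$
The first claim follows from Theorem 2 and Lemma 4, with $d=n$ and $np$ parameters.

For the second claim, put $\xi_j=U_j-(2RW+\Delta)\mathbf 1(j\notin S)$, where the $U_j$ are independent and uniform on $[0,\Delta]$. By the gap condition, this random utility model almost surely selects the highest-scoring class in $S$.

The laws of $u+\xi$ and $u'+\xi$ are within total variation distance $\|u-u'\|_1/\Delta$. Therefore $\sigma$ is $(2\sqrt n/\Delta)$-Lipschitz, and the first claim applies. ∎

## C Supplement to Section 4 (Structured Prediction)

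*Proof of Theorem 6.* Let $\widehat y=\mathrm{pred}(q)$, and let $y^*$ be an optimal prediction for $\mathbf p$. By the definition of $\mathrm{pred}$, the conditional regret is at most $\langle\tau(\mathbf p)-q,\phi'(\widehat y)-\phi'(y^*)\rangle$. So (A1) holds with $\kappa=\mathrm{diam}\,\phi'(\widehat{\mathcal Y})$. For both links, $\rho\le\mathrm{diam}\,\phi(\mathcal Y)$.

For the first link, put $\pi_y\propto e^{\langle u,\phi(y)\rangle}$. The Hessian is
$$\tfrac12\sum_{y,y'}\pi_y\pi_{y'}\big(\phi(y)-\phi(y')\big)\big(\phi(y)-\phi(y')\big)^\top.$$
The normalized nonzero differences $\phi(y)-\phi(y')$ thus form a type, with $\beta\le(\mathrm{diam}\,\phi(\mathcal Y))^2$.

The second link is the gradient of the convex function $\frac12\|u\|^2-\frac12\mathrm{dist}(u,\mathcal C)^2$. It is 1-Lipschitz and piecewise affine. Almost everywhere, its Jacobian is the orthogonal projection onto the linear space parallel to a face of the polytope $\mathcal C$. Orthonormal bases of these finitely many spaces form a type.

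In both cases the type depends only on $\phi$, and Theorem 2 gives the result. ∎
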